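# Tight Online-to-batch Conversion for Non-decomposable Loss Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kar, Narasimhan and Jain extended online learning to non-decomposable losses, such as the surrogates of precision@k and partial AUC, by charging the learner the increase in empirical loss caused by new data. Their online-to-batch conversion groups a stream of $T$ points into batches of size about $\sqrt T$ and has rate $T^{-1/4}$. We ask whether the batches are needed, and show that they are. Without them, there is a fixed distribution on which a learner with $O(T^{-1/2})$ worst-case regret outputs a predictor of precision below 1%, although 99% is attainable. We then determine the price of conversion. With batches of size $s$ in a fixed dimension $d\ge2$, excess risk can exceed regret by $\Theta\big(s^{-1/2}(s/T)^{1/(2d)}\big)$ and no more. This improves the rate to $T^{-d/(4d-2)}$, and shows that $T^{-1/4}$ is the best dimension-free rate obtainable from the regret guarantee. The obstruction is the hard cutoff in the ranked list. Spreading the cutoff over $\sqrt T$ ranks preserves the regret bound and gives conversion at rate $T^{-1/2}$, for every learner, in every dimension and without batches. The structural surrogate of the F-measure has no cutoff, and we show that it needs no batches either.

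## 1 Introduction

For point losses, every online algorithm is also a statistical algorithm. On an i.i.d. stream, the risk of its average predictor is within its regret, plus $O(T^{-1/2})$, of the optimum [2]. The proof uses nothing about the algorithm. It needs only that the expected penalty of a predictor on a fresh point equals its risk.

Precision@k (Prec@k) and partial AUC (pAUC) are not sums over points, so they have no obvious per-point penalty. Kar, Narasimhan and Jain [1] proposed to use the increment of the empirical loss. They showed that Follow-the-Regularized-Leader (FTRL) has regret $O(T^{-1/2})$ under this penalty, and they gave a conversion theorem for arbitrary learners. That theorem, however, changes the protocol. It lets the learner update only once every $s$ points, is informative only for large $s$, and yields the rate $\tilde O(T^{-1/4})$.

It is natural to suspect that the batches are an artifact of the proof. The penalties of any *fixed* predictor sum to its empirical loss, which estimates its risk at rate $T^{-1/2}$. We therefore ask: *does low regret under the incremental penalty imply low risk, and how large must the batches be?*

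### 1.1 Our Contributions

Our main result is that the price of conversion is

$$\gamma=\gamma(s,T,d):=\frac1{\sqrt s}\Big(\frac sT\Big)^{\frac1{2d}},$$

which is read as $s^{-1/2}$ when $d=\infty$.

We first show that, for Prec@k and pAUC, the excess risk of every learner is at most its regret plus $O(\gamma)$ (Theorem 2). We then construct learners that have the worst-case guarantee of FTRL, up to a constant, and whose regret on an i.i.d. stream is $-\Omega(\gamma)$. Yet every convex combination of their iterates has excess risk $\Omega(\gamma)$ (Theorem 4). So no rule for averaging or selecting iterates can improve on Theorem 2. In the original protocol, with $s=1$, conversion costs $T^{-1/(2d)}$ and fails entirely in Hilbert space.

Finally, we show how to avoid this cost. A change of order $T^{-1/2}$ in the normalized loss restores conversion at the rate known for point losses (Theorem 6). Structural surrogates of smooth measures, such as the F-measure, need no change (Theorem 7).

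### 1.2 Related Work

Conversions for arbitrary learners are known for point losses [2] and pairwise losses [3, 4]. For Prec@k and pAUC under the incremental penalty, the best bound we know is [1, Theorem 4]. In the notation below it reads

$$\mathcal R(\bar w)\le(1+\epsilon)\mathcal R(w^*)+\mathrm{Reg}+e^{-\Omega(s\epsilon^2)}+\tilde O\big(\sqrt{s/T}\big).$$

We know of no earlier lower bound.

Another line of work evaluates the loss on each mini-batch separately [5, 6]. Levy, Carmon, Duchi and Sidford [6] show that this has bias $\Theta(s^{-1/2})$ for the conditional value at risk, with a Bernoulli loss as the worst case. Our lower bound uses the same binomial fluctuation. The incremental penalty includes all past data, so for a fixed predictor this bias averages out. What is new here is that an adaptive learner can recreate the bias round after round, to an extent that the dimension determines.

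Particular algorithms attain the rate $T^{-1/2}$, up to logarithms, for top-fraction losses [6] and for several confusion-matrix measures [8, 9]. The latter works linearize the measure, as we do in Theorem 7, and [9] gives a conversion for one such algorithm. Our question concerns what a regret bound implies for *all* learners. We do not claim that FTRL itself generalizes badly.

## 2 Problem Formulation

Data points are $z=(x,y)$ with $\|x\|_2\le1$ and $y\in\{-1,1\}$. Predictors lie in the unit ball $\mathcal W$ of $\mathbb R^d$, where $d=\infty$ denotes $\ell_2$. We fix a fraction $\beta\in(0,1)$, on which all constants may depend.

For $v\in\mathbb R^t$ with sorted entries $v_{(1)}\ge\dots\ge v_{(t)}$ and $0\le r\le t$, let $\mathrm{top}_r(v)=\int_0^r v_{(\lceil a\rceil)}\,da$. For integer $r$ this is the sum of the $r$ largest entries. Both of our main losses have the form

$$\ell_t(w)=\mathrm{top}_{\beta t}\big(f(w,z_1),\dots,f(w,z_t)\big)+\sum_{i\le t}f_0(w,z_i).\tag{1}$$

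**Precision@k.** The structural surrogate [10], [1, Eq. (3)], with $k=\beta$, is (1) with
$$f=2(w^\top x-y),\qquad f_0=y-(1+y)w^\top x.$$

**Partial AUC.** We use the setting of the conversion theorem in [1, Appendix E], where the positives form a fixed set $P$ and the negatives arrive as a stream. The surrogate is (1) with
$$f=\frac1{|P|}\sum_{x^+\in P}(1-w^\top x^++w^\top x)_+,\qquad f_0=0.$$

In both cases $|f|\le4$, $|f_0|\le3$, and $f,f_0$ are convex and 2-Lipschitz in $w$.

**Risk.** For an i.i.d. stream, the risk is the limit of $\ell_t(w)/t$. This is the convex function [7]
$$\mathcal R(w)=\min_\theta\{\beta\theta+\mathbb E(f(w,z)-\theta)_+\}+\mathbb Ef_0(w,z).$$

**Protocol.** There are $n$ rounds and $T=ns$ points. In round $b$ the learner chooses $w_b$, receives $s$ new points, and pays $\mathcal L_b(w_b)$, where $\mathcal L_b=\ell_{bs}-\ell_{(b-1)s}$. We write
$$\mathrm{Reg}=\frac1T\Big(\sum_{b=1}^n\mathcal L_b(w_b)-\min_{w\in\mathcal W}\ell_T(w)\Big),\qquad\bar w=\frac1n\sum_{b=1}^nw_b.$$
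When $\beta s$ is an integer, as assumed in [1, Appendix E], only integer ranks occur in these quantities.

We need the regret bound of [1] in a form that can be started at any round.

**Lemma 1.** *Each $\mathcal L_b$ is $8s$-Lipschitz. The FTRL iterates $w_b=\arg\min_{w\in\mathcal W}\{\ell_{(b-1)s}(w)+4\sqrt{sT}\|w\|_2^2\}$ satisfy, for every stream and every $0\le B\le n$,*
$$\sum_{b>B}\mathcal L_b(w_b)\le\min\ell_T-\min\ell_{Bs}+8\sqrt{sT}.$$
*In particular, $\mathrm{Reg}\le8\sqrt{s/T}$. The same holds if $\beta t$ in (1) is replaced by any sequence $r_t$ with $r_0=0$ and $0\le r_t-r_{t-1}\le1$, and for averages of such losses.*

See Appendix A for a proof.

## 3 Online-to-batch Conversion with a Hard Cutoff

Suppose that exactly $\beta t$ of the first $t$ points lie above an empty interval of scores of length $g$. If the next batch contains too many high-scoring points, the cutoff discards the surplus. If it contains too few, the deficit is filled from below the interval. This asymmetry lowers the expected penalty by about $g\sqrt s$.

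A fixed predictor is this well balanced, to within $\sqrt s$, in only about $\sqrt n$ rounds. However, $\mathbb R^d$ offers about $g^{-d}$ essentially different slabs of width $g$. If $g^{-d}\approx\sqrt n$, a learner may find a balanced one in most rounds, and so save $g/\sqrt s\approx\gamma$ per point. We now prove both halves of this picture.

### 3.1 Upper Bound

**Theorem 2.** *Consider either loss, any $1\le d\le\infty$, any learner and any i.i.d. stream. For every $w^*\in\mathcal W$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathcal R(\bar w)\le\frac1n\sum_{b=1}^n\mathcal R(w_b)\le\mathcal R(w^*)+\mathrm{Reg}+C\gamma\log^{1/d}\frac3\delta+C\sqrt{\frac{\log(3/\delta)}T},$$
*where $C$ depends only on $\beta$.*

Since $\gamma\ge T^{-1/2}$, the error is $O(\gamma)$ at constant confidence. The proof rests on the following discrete analogue of Tanaka's formula. Define
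$$Y_t(w,\tau)=\#\{i\le t:f(w,z_i)>\tau\}-\beta t,\qquad\psi(y)=e^{-2y^2/s}.$$

**Lemma 3 (Penalty Lemma).** *For every $w\in\mathcal W$,*
$$\mathbb E[\ell_{t+s}(w)-\ell_t(w)\mid z_{1:t}]\ge s\mathcal R(w)-\sqrt s\int_{-4}^4\psi(Y_t(w,\tau))\,d\tau.$$
*If the ranks $\beta t$ and $\beta(t+s)$ are both lowered by $a\in[0,\beta t]$, the same bound holds with $Y_t+a$ in place of $Y_t$.*

See Appendix B for both proofs.

### 3.2 Lower Bound

**Theorem 4.** *Consider either loss, and let $\beta s$ be an integer. Suppose that*

1. *$2\le d<\infty$ and $T/s\ge n_0(\beta,d)$, or*
2. *$d=\infty$ and $T\ge\max\{s^2,T_0(\beta)\}$.*

*Then there are a distribution and a deterministic learner with the following properties. On every stream, $\mathrm{Reg}\le136\sqrt{s/T}$. On an i.i.d. stream from the distribution, with probability at least $0.9$,*
$$\mathrm{Reg}\le-c\gamma\qquad\text{and}\qquad\mathcal R(w)\ge\inf_{\mathcal W}\mathcal R+c\gamma\quad\text{for all }w\in\mathrm{conv}\{w_1,\dots,w_n\}.$$
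*Here $c>0$ depends only on $\beta$ and $d$. In case 2 the distribution does not depend on $T$.*

See Appendix C for a proof. The integrality condition costs only constants when $\beta$ is rational with denominator $s_0$. If $ss_0$ divides $T$, we apply the theorem with batch size $ss_0$ and repeat each predictor $s_0$ times. The penalties telescope, so neither $\mathrm{Reg}$ nor $\bar w$ changes. In particular, the failure occurs in the unbatched protocol, and it affects the precision itself.

**Corollary 5.** *Consider Prec@k with $\beta=1/2$ and $s=1$. There is a distribution on $\ell_2\times\{-1,1\}$ on which some linear predictor has precision at least $0.99$ in the top half of the population, and for which the following holds. For every large even $T$ there is a learner with worst-case regret $O(T^{-1/2})$ such that, with probability at least $0.9$, its regret is below a negative constant and $\bar w$ has precision at most $0.01$.*

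A fixed predictor never has negative regret. The online criterion thus prefers this learner to an almost perfect ranker.

### 3.3 The Best Batch Size

Combined with a regret guarantee of $O(\sqrt{s/T})$, Theorem 2 gives excess risk $O(\sqrt{s/T}+\gamma)$. The two terms balance at $s\asymp T^{(d-1)/(2d-1)}$.

| Dimension | Rate with $s=1$ | Best batch size | Resulting rate |
|---|---|---|---|
| $1$ | $T^{-1/2}$ | $1$ | $T^{-1/2}$ |
| $2$ | $T^{-1/4}$ | $T^{1/3}$ | $T^{-1/3}$ |
| $d$ | $T^{-1/(2d)}$ | $T^{(d-1)/(2d-1)}$ | $T^{-d/(4d-2)}$ |
| $\infty$ | constant | $T^{1/2}$ | $T^{-1/4}$ |

For $d\ge2$ and rational $\beta$, this route gives nothing better. Theorem 4 rules out smaller batches, and for larger batches the regret guarantee already exceeds the stated rate.

## 4 Online-to-batch Conversion without Batches

Throughout this section $s=1$ and $1\le d\le\infty$.

### 4.1 Softening the Cutoff

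Let the weight of a point fall linearly from one to zero over the last $\sqrt T$ ranks before the cutoff:
$$\tilde\ell_t(w)=\frac1{\sqrt T}\int_0^{\sqrt T}\mathrm{top}_{(\beta t-a)_+}\big(f(w,z_1),\dots,f(w,z_t)\big)\,da+\sum_{i\le t}f_0(w,z_i).$$
This loss is convex, is computed by one sort, and satisfies $|\tilde\ell_t-\ell_t|\le4\sqrt T$. Let $\widetilde{\mathrm{Reg}}$ denote regret under its incremental penalties. By Lemma 1, FTRL achieves $\widetilde{\mathrm{Reg}}\le8/\sqrt T$.

**Theorem 6.** *For either loss, any learner, any i.i.d. stream and any $w^*\in\mathcal W$, with probability at least $1-\delta$,*
$$\mathcal R(\bar w)\le\mathcal R(w^*)+\widetilde{\mathrm{Reg}}+C\sqrt{\frac{\log(3/\delta)}T}.$$
*Here $\mathcal R$ is the original risk, and $C$ depends only on $\beta$.*

See Appendix D for a proof.

### 4.2 Smooth Performance Measures

For a labeling $\bar y$, let $N(\bar y)\in\mathbb R_+^4$ count the four possible pairs $(y_i,\bar y_i)$. Call $\Delta:\mathbb R^4_+\to\mathbb R$ *smooth* if it is positively homogeneous of degree one, satisfies $|\Delta(N)|\le\|N\|_1$, and is $C^2$ in a neighborhood of every $N$ in which both true classes occur. For the F-measure $F$, the function $\Delta=\|N\|_1(1-F)$ is smooth. The structural surrogate [10] is
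$$\ell_t(w)=\max_{\bar y\in\{-1,1\}^t}\Big\{\Delta(N(\bar y))+\sum_{i\le t}(\bar y_i-y_i)w^\top x_i\Big\}.\tag{2}$$
Its risk is again $\mathcal R(w)=\lim\ell_t(w)/t$.

**Theorem 7.** *Let $\Delta$ be smooth and let $\Pr(y=1)=\pi\in(0,1)$. For the loss (2), any learner and any $w^*\in\mathcal W$,*
$$\mathbb E\,\mathcal R(\bar w)\le\mathcal R(w^*)+\mathbb E\,\mathrm{Reg}+C/\sqrt T,$$
*where $C$ depends only on $\Delta$ and $\pi$.*

See Appendix E for a proof. Non-decomposability alone therefore does not prevent conversion.

## References

[1] P. Kar, H. Narasimhan, P. Jain. Online and stochastic gradient methods for non-decomposable loss functions. NIPS 2014. arXiv:1410.6776.

[2] N. Cesa-Bianchi, A. Conconi, C. Gentile. On the generalization ability of on-line learning algorithms. IEEE Trans. Inf. Theory 50(9), 2004.

[3] Y. Wang, R. Khardon, D. Pechyony, R. Jones. Online learning with pairwise loss functions. arXiv:1301.5332.

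[4] P. Kar, B. Sriperumbudur, P. Jain, H. Karnick. On the generalization ability of online learning algorithms for pairwise loss functions. ICML 2013.

[5] P. Kar, H. Narasimhan, P. Jain. Surrogate functions for maximizing precision at the top. ICML 2015.

[6] D. Levy, Y. Carmon, J. Duchi, A. Sidford. Large-scale methods for distributionally robust optimization. NeurIPS 2020.

[7] R. T. Rockafellar, S. Uryasev. Conditional value-at-risk for general loss distributions. J. Banking & Finance 26(7), 2002.

[8] H. Narasimhan, P. Kar, P. Jain. Optimizing non-decomposable performance measures: a tale of two classes. ICML 2015.

[9] W. Kotłowski, M. Wydmuch, K. Dembczyński. Online maximization of non-decomposable test and population utilities. arXiv:2612.26310.

[10] T. Joachims. A support vector method for multivariate performance measures. ICML 2005.

## A Proof of Lemma 1

The argument follows [1]. For an integer $1\le r\le t-1$,
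$$\mathrm{top}_r(v_{1:t})-\mathrm{top}_r(v_{1:t-1})=(v_t-v_{(r)})_+,$$
where $v_{(r)}$ is the $r$-th largest entry of $v_{1:t-1}$. The difference vanishes at $r=0$ and is linear between integers. Also, $\mathrm{top}_{r_t}(v_{1:t})-\mathrm{top}_{r_{t-1}}(v_{1:t})$ integrates order statistics over a length of at most one.

Order statistics are 1-Lipschitz in $\|\cdot\|_\infty$, so the whole increment is 3-Lipschitz in $v$. Hence $\ell_t-\ell_{t-1}$ is Lipschitz in $w$ with constant $3\cdot2+2=8$. Averaging preserves this bound and convexity.

Let $\eta=8\sqrt{sT}$, $\Phi_b=\min_w\{\ell_{bs}(w)+\frac\eta2\|w\|_2^2\}$ and $\rho=\|w_{b+1}-w_b\|_2$. By strong convexity,
$$\Phi_b\ge\Phi_{b-1}+\tfrac\eta2\rho^2+\mathcal L_b(w_b)-8s\rho\ge\Phi_{b-1}+\mathcal L_b(w_b)-32s^2/\eta.$$
Sum over $b>B$ and use $\min\ell_{bs}\le\Phi_b\le\min\ell_{bs}+\eta/2$. ∎

## B Proof of Theorem 2

Write $m(y)=\min\{0,y\}$. If all entries of $v$ lie in $[\alpha,\omega]$, then
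$$\mathrm{top}_r(v)=\min_\theta\Big\{r\theta+\sum_i(v_i-\theta)_+\Big\}=r\omega+\int_\alpha^\omega m\big(\#\{i:v_i>\tau\}-r\big)\,d\tau.\tag{3}$$
The first identity is from [7]. The second holds because the selected entries above $\tau$ have total weight $\min\{r,\#\{i:v_i>\tau\}\}$. Likewise, with $q(\tau)=\Pr(f(w,z)>\tau)$,
$$\mathcal R(w)=4\beta+\int_{-4}^4m(q(\tau)-\beta)\,d\tau+\mathbb Ef_0(w,z).\tag{4}$$

### B.1 Proof of Lemma 3

Fix $\tau$, and put $q=q(\tau)$ and $Y=Y_t(w,\tau)+a$. The next batch adds $s(q-\beta)+\zeta$ to $Y$, where $\zeta$ is a centered binomial independent of the past. Since $m$ is superadditive,
$$\mathbb E\,m(Y+s(q-\beta)+\zeta)-m(Y)\ge s\,m(q-\beta)+\big[\mathbb E\,m(Y+\zeta)-m(Y)\big].$$
The bracket equals $-\mathbb E(-\zeta-|Y|)_+$ if $Y\ge0$, and $-\mathbb E(\zeta-|Y|)_+$ otherwise. By Hoeffding's inequality, either expectation is at most
$$\int_{|Y|}^\infty e^{-2u^2/s}\,du\le\sqrt s\,\psi(Y).$$
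Integrate over $\tau\in[-4,4]$ and use (3) and (4). ∎

### B.2 Time Spent near Balance

**Lemma 8.** *Let $S_0=0,S_1,\dots$ be a random walk with steps distributed as $\mathrm{Bin}(s,q)-\beta s$, and let $V=\sum_{b=0}^{n-1}\psi(S_b)$. Then $(\mathbb EV^\nu)^{1/\nu}\le C\nu\sqrt n$ for all integers $\nu\ge1$, uniformly in $q$ and $s$.*

*Proof.* We first show that $\sum_{b<n}\mathbb E\psi(y+S_b)\le C\sqrt n$ for every $y\in\mathbb R$.

Suppose $q\in[\beta/2,(1+\beta)/2]$. For $b\ge1$, each value of $S_b$ has probability $O((bs)^{-1/2})$. The sum of $\psi$ over any translate of $\mathbb Z$ is $O(\sqrt s)$. Hence the $b$-th term is $O(b^{-1/2})$.

Otherwise $|q-\beta|$ is bounded below. Then $y+S_b$ has mean $s(q-\beta)(b-b^*)$ for some real $b^*$, and variance at most $ns/4$. Chebyshev's inequality and $\psi(u)\le s/(2u^2)$ bound the $b$-th term by $\min\{1,Cn/(b-b^*)^2\}$. In both cases the terms sum to $O(\sqrt n)$.

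Kac's moment argument, which applies the Markov property at $b_{\nu-1},\dots,b_1$ in turn, now gives
$$\mathbb EV^\nu\le\nu!\sum_{b_1\le\dots\le b_\nu}\mathbb E\prod_j\psi(S_{b_j})\le\nu!\,(C\sqrt n)^\nu.\qquad∎$$

### B.3 From Fixed to Adaptive Predictors

We first reduce to directions. For a unit vector $u$, let
$$h_u(z)=u^\top x-2y,\qquad Z_t(u,\theta)=\#\{i\le t:h_u(z_i)>\theta\}-\beta t,\qquad I_t(u)=\int_{-7}^7\psi(Z_t(u,\theta))\,d\theta.$$
If $w=\|w\|u$, then $f(w,z)=\varphi(h_u(z))$ for a piecewise linear, nondecreasing, 2-Lipschitz map $\varphi$ of $[-7,7]$ onto $[-4,4]$.

- For Prec@k, take $\varphi(h)=2\|w\|(h-2)+2$ on $[1,3]$ and $\varphi(h)=2\|w\|(h+2)-2$ on $[-3,-1]$.
- For pAUC, define $\varphi$ on $[1,3]$ by substituting $w^\top x=\|w\|(h-2)$ in $f$.

In both cases, set $\varphi(\pm7)=\pm4$ and interpolate linearly elsewhere. Wherever $\varphi'(\theta)>0$ we have $Y_t(w,\varphi(\theta))=Z_t(u,\theta)$. A change of variables gives
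$$\int_{-4}^4\psi(Y_t(w,\tau))\,d\tau\le2I_t(u).\tag{5}$$

Next, if $\|u-v\|_2\le\rho$, then
$$Z_t(u,\theta+\rho)\le Z_t(v,\theta)\le Z_t(u,\theta-\rho).$$
For $\lambda\in(0,1)$, the set $\{\theta\in[-7,7]:\psi(Z_t(u,\theta))>\lambda\}$ is an interval, since $Z_t$ is monotone in $\theta$. After removing length $\rho$ from each end, it lies in the corresponding set for $v$. Integrating over $\lambda$ yields
$$I_t(u)\le2\rho+I_t(v).\tag{6}$$

Put $\nu=\lceil\log(3/\delta)\rceil$, $p=\nu/\sqrt n$ and $\rho=6p^{1/d}$. We claim that, with probability at least $1-\delta/3$,
$$\frac1n\sum_{b=0}^{n-1}\sup_w\int_{-4}^4\psi(Y_{bs}(w,\tau))\,d\tau\le Cp^{1/d}.\tag{7}$$
The left side is at most $8$. This proves (7) when $\rho>1$, which includes $d=\infty$.

Otherwise let $\mathcal N$ be a maximal $\rho$-separated subset of the unit sphere. The balls of radius $\rho/2$ around its points are disjoint and lie between the spheres of radii $1\pm\rho/2$. Comparing volumes,
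$$|\mathcal N|\le2d(3/\rho)^{d-1}\le2p^{1/d-1}.$$
By Lemma 8 and Minkowski's inequality, $\sum_{v\in\mathcal N}\sum_{b<n}I_{bs}(v)$ has $L^\nu$ norm $O(|\mathcal N|\nu\sqrt n)=O(np^{1/d})$. It exceeds $e$ times that norm with probability at most $e^{-\nu}\le\delta/3$. Together with (5) and (6), this proves (7).

### B.4 Conclusion

Lemma 3 and (7) give
$$\frac1n\sum_b\mathcal R(w_b)\le\frac1T\sum_b\mathbb E[\mathcal L_b(w_b)\mid\text{past}]+C\gamma\nu^{1/d}.$$
Changing one point of batch $b$ changes $\mathcal L_b(w_b)$ by at most $14$. Reveal the $T$ points one at a time and apply Azuma's inequality. With probability $1-\delta/3$, the conditional expectations sum to at most $\sum_b\mathcal L_b(w_b)+O(\sqrt{T\nu})$.

By definition, $\sum_b\mathcal L_b(w_b)\le\ell_T(w^*)+T\,\mathrm{Reg}$. Insert the population-optimal $\theta$ for $w^*$ in (3). Hoeffding's inequality then gives $\ell_T(w^*)\le T\mathcal R(w^*)+O(\sqrt{T\nu})$ with probability $1-\delta/3$. A union bound and Jensen's inequality finish the proof. ∎

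## C Proof of Theorem 4 and Corollary 5

All positives in our instances lie at the origin. For pAUC this means $P=\{0\}$. Define the *score*
$$\sigma(w,z)=w^\top x-y-1,$$
which equals $w^\top x$ for a negative and $-2$ for a positive.

Up to terms independent of $w$, the Prec@k and pAUC losses are then $2\ell_t^\circ$ and $\ell_t^\circ$ respectively, where $\ell^\circ_t$ is $\mathrm{top}_{\beta t}$ of the scores. On these instances it suffices to compute regret and excess risk for $\ell^\circ_t$. We denote its risk by $\mathcal R^\circ$.

### C.1 Gap Instances

Let
$$\kappa=\tfrac14\inf_{s\ge1}s^{-1/2}\,\mathbb E|\mathrm{Bin}(s,\beta)-\beta s|.$$
We have $\kappa\le1/8$, and $\kappa>0$ by the central limit theorem. Given $g\in(0,1]$, set
$$\epsilon=\frac{\kappa g}{20\sqrt s},\qquad\mu=\frac{\beta\epsilon}{20}.$$

A *gap instance* has a distribution consisting of three parts:

- a *cloud* of negative atoms, of total mass at most $\mu$;
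- a negative atom $z_{\rm hi}$ at $-\epsilon e_2$, of mass in $[\beta-\mu,\beta]$;
- an atom $z_{\rm lo}$ carrying the remaining mass, which is the positive point for Prec@k and a negative at $e_1$ for pAUC.

It also has a countable list $\mathcal K\subset\mathcal W$ of predictors with $w^\top e_2<0$. For each $w\in\mathcal K$, the highest score on the support belongs to $z_{\rm hi}$ and the lowest to $z_{\rm lo}$. Between them lies a specified open interval $G_w$ of length $g$ that contains no score of the support.

Call $w$ *balanced at time $t$* if the number of $i\le t$ with $\sigma(w,z_i)$ above $G_w$ is within $\kappa\sqrt s$ of $\beta t$. Let $F_t$ be the event that no $w\in\mathcal K$ is balanced at time $t$.

**Lemma 9.** *Suppose that a gap instance and a number $t_0$ satisfy*
$$s\le t_0\le T/10,\qquad\epsilon t_0\le\sqrt{sT},\qquad\epsilon\sqrt T\ge18,\tag{8}$$
$$\sum_{b:\ t_0\le bs<T}\frac{\Pr(F_{bs})}b\le\frac1{40}.\tag{9}$$
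*Then the conclusions of Theorem 4 hold with $\beta\epsilon/2$ in place of $c\gamma$.*

*Proof.* The *basic rule* plays the first balanced member of $\mathcal K$, or $0$ if there is none. Our learner follows this rule until its running regret $\sum_{b\le B}\mathcal L_b(w_b)-\min\ell_{Bs}$ exceeds $112\sqrt{sT}$, and follows FTRL afterwards.

By Lemma 1, the running regret grows by at most $16s\le16\sqrt{sT}$ in one round, and FTRL adds at most $8\sqrt{sT}$. This proves the worst-case bound. We now run the basic rule for all $n$ rounds on the i.i.d. stream, and show that with probability $0.9$ it never triggers the switch.

*One round.* Let $w$ be balanced, with extreme scores $\alpha\ge-2$ and $\omega\le\epsilon$. For a level $\tau\in(\alpha,\omega)$, let $Y$ be the number of past scores above $\tau$, minus $\beta t$. Let $\xi$ be the increment of $Y$ over the next batch. Then $\xi\sim\mathrm{Bin}(s,q)-\beta s$ with $|q-\beta|\le\mu$. Since $m$ is concave and 1-Lipschitz,
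$$\mathbb E\,m(Y+\xi)-m(Y)\le\mu s.$$
For $\tau\in G_w$ we have $|Y|\le\kappa\sqrt s$. Coupling $\mathrm{Bin}(s,q)$ with $\mathrm{Bin}(s,\beta)$ gives the stronger bound
$$\mathbb E\,m(Y+\xi)-m(Y)\le\mathbb E\,m(\xi)+|Y|\le(\mu s-2\kappa\sqrt s)+\kappa\sqrt s.$$
By (3), the conditional expected penalty is at most
$$\epsilon s+3\mu s-\kappa g\sqrt s\le-18\epsilon s.$$
For $w=0$, the first bound alone gives at most $2\mu s\le\epsilon s$.

*All rounds.* By (9) and Markov's inequality, with probability at least $0.95$,
$$\sum_{b:\ t_0\le bs<T}\frac{\mathbb I[F_{bs}]}b\le\frac12.$$
On this event, for every $B$, at least $B/2-2t_0/s$ of the first $B$ rounds use a balanced predictor. The conditional expected penalties up to time $t=Bs$ therefore sum to at most $-8\epsilon t+38\epsilon t_0$.

One point changes its round's penalty by at most $3$, so each penalty has conditional variance at most $9s/4$. By Kolmogorov's inequality, both of the following hold at all times with probability at least $1-\frac9{400}-\frac1{64}>0.95$:

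- the total penalty exceeds the sum of conditional means by at most $10\sqrt T$;
- $z_{\rm hi}$ has occurred at least $(\beta-\mu)t-4\sqrt T$ times.

Every predictor gives $z_{\rm hi}$ a score of at least $-\epsilon$, and every point a score of at least $-2$. Hence $\min\ell^\circ_t\ge-2\epsilon t-8\sqrt T$. The running regret for $\ell^\circ$ is thus at most
$$-6\epsilon t+38\epsilon t_0+18\sqrt T.$$
By (8) this never exceeds $56\sqrt{sT}$, so the switch occurs for neither loss. At $t=T$ it is at most $-\epsilon T$.

*Risk.* Every convex combination $w$ of the iterates has $w^\top e_2\le0$. It gives $z_{\rm hi}$ a nonnegative score, so $\mathcal R^\circ(w)\ge-2\mu$.

Under $w^*=(e_2-e_1)/\sqrt2$, both $z_{\rm hi}$ and $z_{\rm lo}$ score at most $-\epsilon/\sqrt2$. So $\mathcal R^\circ(w^*)\le2\mu-\beta\epsilon/\sqrt2$. The difference is at least $\beta\epsilon/\sqrt2-4\mu\ge\beta\epsilon/2$. ∎

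### C.2 Finite Dimension

The cloud acts as a counter with $d$ digits. Each coordinate of $w$ places one cut on one axis, and successive axes correct the count at finer resolutions. To make the counter work at all times $t\ge t_0$, we include atoms for each dyadic time scale.

**Parameters.** Let $A\ge1$ be a constant, chosen below, and put $t_0=sn^{1/2+1/(2d)}$. Let $T_j=2^{-j}T$ for $0\le j\le J$, where $J$ is the largest index with $T_J\ge t_0$. Note that $2^J\le\sqrt n$. For $0\le i\le d$ define
$$A_j=A2^{j/(8d)},\qquad\lambda_j=(T_j/s)^{1/(2d)},\qquad M_j=\lceil A_j^2\lambda_j\rceil,\qquad p_{ij}=\frac{(A_j\lambda_j)^{-i}}{\sqrt{T_j}}.$$
The numbers $p_{ij}$ increase with $j$. For $i\ge1$ they satisfy
$$A_jp_{i-1,j}\le M_jp_{ij}\le\frac{2A_j}{\sqrt{T_j}},\qquad p_{dj}\le\frac{\sqrt s}{A_jT_j}.\tag{10}$$
Let $Q=2\sum_jM_j$. Since $A_j^2\lambda_j=A^2n^{1/(2d)}2^{-j/(4d)}\ge1$, we have
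$$n^{1/(2d)}\le Q\le C_dA^2n^{1/(2d)}.$$

**The cloud.** Block $(i,j)$ consists of $M_j$ atoms, each of mass $p_{ij}$. Axis $i\ge2$ carries the blocks $(i,0),\dots,(i,J)$ in this order. Axis $1$ carries two copies of each of its blocks, in the order
$$(1,J),\dots,(1,0),(1,0),\dots,(1,J).$$
The $l$-th atom of axis $i$ is placed at $a_le_i$, where $a_l=\frac14+\frac l{4(Q+1)}$. The atom $z_{\rm hi}$ has mass $\beta$ minus half the mass of axis $1$.

**The predictors.** For cuts $c_1,\dots,c_d\in\{0,\dots,Q\}$, the list $\mathcal K$ contains
$$w=-\sum_{i=1}^d\frac{e_i}{4\sqrt d\,a_{c_i+1/2}}.$$
Its coordinates lie in $[-1/\sqrt d,-1/(2\sqrt d)]$, and the cloud's scores lie in $[-1/(2\sqrt d),0)$. So $w\in\mathcal W$, and $z_{\rm hi}$ and $z_{\rm lo}$ have the extreme scores.

Let $G_w$ be centered at $-1/(4\sqrt d)$, with length
$$g=\frac1{8\sqrt d\,(Q+1)}.$$
On axis $i$, the atoms with $l\le c_i$ score above $G_w$ and the others score below it.

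For fixed $A$ we have $\epsilon=\Theta(\gamma)$ and $\epsilon\le\gamma$. By (10) and $d\ge2$, the mass of the cloud is at most
$$C_dA_JT_J^{-1/2}\le C_dA\,n^{1/(16d)}t_0^{-1/2}\le C_dA\,n^{-3/32}\gamma.$$
This is below $\mu$ for large $n$, so we have a gap instance. Condition (8) also holds for large $n$, because $t_0\le Tn^{-1/4}$, $\gamma t_0=\sqrt T$ and $\gamma\sqrt T\ge n^{1/4}$.

**Finding a balanced predictor.** Fix $t=bs\in[t_0,T)$, and choose $j$ with $T_j/2<t\le T_j$. Let $V_i$ consist of the atoms of axis $i$ in blocks of index at most $j$. These atoms are consecutive.

Let $N_i$ count the points of $z_{1:t}$ in $V_i$. Let $N_0$ count those at $z_{\rm hi}$ or before $V_1$ on axis $1$. Start from the integer $u_1=\beta t-N_0$.

Stage $i=1,\dots,d$ *fails* unless $0\le u_i\le N_i$. If it does not fail, cut after the longest prefix of $V_i$ that holds at most $u_i$ sample points. Subtract their number from $u_i$ to obtain $u_{i+1}$. After a failure, set all later $u_i$ to zero. If no stage fails, exactly $\beta t-u_{d+1}$ sample points score above $G_w$.

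We claim that
$$\mathbb Eu_{i+1}\le tp_{ij}.\tag{11}$$
Condition on the sample points outside $V_i$. This fixes $N=N_i$ and $u=u_i$. We may assume that no earlier stage failed and that $0\le u<N$, since otherwise $u_{i+1}=0$.

Generate the points in $V_i$ from $N$ independent uniform variables, with order statistics $U_1<\dots<U_N$. The atoms correspond to consecutive intervals of length at most $\chi=p_{ij}/\Pr(V_i)$. The remainder $u_{i+1}$ counts those of $U_1,\dots,U_u$ that lie in the same interval as $U_{u+1}$. Uniform spacings are exchangeable, so $U_{u+1}-U_{u+1-r}$ has the law of $U_r$. Hence the conditional mean of $u_{i+1}$ is at most
$$\sum_{r\le u}\Pr(U_r\le\chi)\le N\chi.$$
Taking expectations proves (11).

There are three ways in which the procedure can miss a balanced predictor.

1. *Stage 1 fails.* Both $u_1$ and $N_1-u_1$ have variance at most $t/4$. By (10), both have mean $t\Pr(V_1)/2\ge A_j\sqrt{t/2}$. By Chebyshev's inequality, the failure probability is at most $A_j^{-2}$.

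2. *A stage $i\ge2$ fails.* Let $\Lambda=\mathbb EN_i$. By (10) and (11), $\mathbb Eu_i\le\Lambda/A_j$. If $\Lambda\le\sqrt{A_j}$, the failure probability is at most $\Pr(u_i\ge1)\le A_j^{-1/2}$. Otherwise it is at most
$$\Pr(u_i>\Lambda/2)+\Pr(N_i<\Lambda/2)\le2/A_j+4/\Lambda\le6A_j^{-1/2}.$$

3. *The last remainder exceeds $\kappa\sqrt s$.* By (10) and (11), this has probability at most $1/(\kappa A_j)$.

Since $2^{-j}<2b/n$, we obtain
$$\Pr(F_{bs})\le(6d+1/\kappa)A^{-1/2}(2b/n)^{1/(16d)}.$$
The sum in (9) is therefore at most $32d(6d+1/\kappa)A^{-1/2}$. This is below $1/40$ for a suitable $A=A(\beta,d)$. Lemma 9 now proves case 1. ∎

### C.3 Infinite Dimension

Here the cloud has power-law masses. The learner corrects the count exactly by moving at most sixteen atoms across a gap of constant width.

**The instance.** Let $g=1/6$ and $l_0=\lceil8/\sqrt\mu\rceil$. The cloud consists of 16 *upper* and 16 *lower* families. Each family has one atom of mass $l^{-3}$ for every integer $l\ge l_0$. The total mass is at most $64/l_0^2\le\mu$.

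Give each atom $a$ its own basis vector $e_a$, distinct from $e_1$ and $e_2$. Place upper atoms at $e_a/\sqrt2$ and lower atoms at $(e_1-e_a)/\sqrt2$. The atom $z_{\rm hi}$ has mass $\beta$ minus the mass of the upper families. This distribution does not depend on $T$.

For each set $S$ of at most 16 atoms, $\mathcal K$ contains
$$w_S=-\frac1{\sqrt{18}}\Big(e_1+e_2+\sum_{a\in S}e_a\Big),\qquad G_{w_S}=(-1/6,0).$$
Outside $S$, upper atoms score $0$ and lower atoms score $-1/6$. Inside $S$ these values are exchanged. Moreover, $z_{\rm hi}$ scores above $0$ and $z_{\rm lo}$ scores below $-1/6$. So this is a gap instance.

Take $t_0=s^{3/4}\sqrt T$. Since $s\le\sqrt T$, condition (8) holds for large $T$. Every $t\ge t_0$ satisfies $t\ge\max\{\sqrt T,s^{7/4}\}$. As $l_0=O(s^{1/4})$, we have $l_0\le t^{0.15}$ for large $T$.

**Available counts.** Fix $t=bs\ge t_0$. The *count* of an atom is its number of occurrences in $z_{1:t}$. We claim that, except with probability $\exp(-\Omega(t^{1/30}))$, the following hold for every family and every integer $u$.

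(a) If $t^{0.1}\le u\le t^{0.55}$, some atom of the family has count in $[u-5ut^{-1/30},u]$.

(b) If $1\le u<t^{0.1}$, some atom of the family has count exactly $u$.

For (a), put $u'=u-u^{2/3}$ and $l=\lceil(t/u')^{1/3}\rceil\ge t^{0.15}$. The mean count of atom $l$ lies in $[u'-3u/l,u']$. By Bernstein's inequality, its count is within $u^{2/3}$ of the mean except with probability $2e^{-u^{1/3}/3}$. Finally, $2u^{2/3}+3u/l\le5ut^{-1/30}$.

For (b), consider the atoms with mean count in $[u,u+1]$. There are $\Omega(t^{1/3}u^{-4/3})=\Omega(t^{1/5})$ of them. With a $\mathrm{Poisson}(t)$ sample size their counts are independent, and each equals $u$ with probability $\Omega(u^{-1/2})=\Omega(t^{-1/20})$. So all of them miss $u$ with probability $\exp(-\Omega(t^{3/20}))$. Conditioning on sample size $t$ multiplies this by $O(\sqrt t)$. A union bound over families and values of $u$ proves the claim.

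**Finding a balanced predictor.** Under $w_\emptyset$, the number of points above the gap is $\mathrm{Bin}(t,\beta)$. Its distance from $\beta t$ is an integer $u$, and $u\le t^{0.55}$ except with probability $2e^{-2t^{0.1}}$.

Use the upper families to remove a surplus, or the lower families to fill a deficit. While the remaining error is at least $t^{0.1}$, add to $S$ an atom given by (a) from an unused family. Each step multiplies the error by at most $5t^{-1/30}$. Since $5^{15}t^{0.05}<t^{0.1}$ for large $t$, at most 15 steps are taken. If any error remains, an atom given by (b) from an unused family removes it.

Thus $\Pr(F_t)\le\exp(-\Omega(T^{1/60}))$, and (9) holds for large $T$. Since $\epsilon=\Theta(s^{-1/2})$, Lemma 9 proves case 2. ∎

### C.4 Proof of Corollary 5

Use the instance of Appendix C.3 with $\beta=1/2$ and batch size $2$, and repeat each predictor twice. Theorem 4 gives the statements about regret.

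On the good event in Lemma 9, some round uses a balanced predictor, so $\bar w^\top e_2<0$. Ranking by $\bar w^\top x$ then places $z_{\rm hi}$, of mass at least $1/2-\mu$, strictly above all positives. Its precision is at most $2\mu<0.01$.

Ranking by $e_2^\top x$ places $z_{\rm hi}$ strictly last. The only negatives in the top half then belong to the cloud, so the precision is at least $1-2\mu$. ∎

## D Proof of Theorem 6

For $t\ge\sqrt T/\beta$, apply Lemma 3 with $s=1$ and average over $a\in[0,\sqrt T]$. For every value of $Y$ we have $\int_{\mathbb R}\psi(Y+a)\,da<2$. Hence, for every $w$ and every past,
$$\mathbb E[\tilde\ell_{t+1}(w)-\tilde\ell_t(w)\mid z_{1:t}]\ge\mathcal R(w)-16/\sqrt T.$$
There are at most $\sqrt T/\beta+1$ earlier rounds. In each, the penalty is at least $-7$ by the formulas in Appendix A, while $\mathcal R(w)\le7$.

So $\sum_b\mathcal R(w_b)$ exceeds the sum of the conditional expected penalties by $O(\sqrt T)$ at most. The concentration argument of Appendix B.4 applies unchanged, using $\tilde\ell_T(w^*)\le\ell_T(w^*)+4\sqrt T$. ∎

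## E Proof of Theorem 7

Let $\pi_y=\Pr(\text{label}=y)$, and let hats denote empirical quantities on $z_{1:t}$. Consider the cone of $N\in\mathbb R_+^4$ in which each class $y$ has proportion at least $\pi_y/4$. By homogeneity and compactness, $\nabla\Delta$ is bounded on this cone and $\nabla^2\Delta(N)=O(1/\|N\|_1)$. Fix $K\ge2$ with $2\|\nabla\Delta\|_\infty\le K$ there.

Define
$$\chi_{w,\theta,y}(x',y')=\mathbb I[y'=y]\,(-2yw^\top x'-\theta)_+,\qquad U_t=|\hat\pi-\pi|+\sup_{w\in\mathcal W,\,|\theta|\le K,\,y}\big|(\hat{\mathbb E}-\mathbb E)\chi_{w,\theta,y}\big|.$$
These are 1-Lipschitz functions of a norm-bounded linear class. Symmetrization and Rademacher contraction give $\mathbb EU_t=O(t^{-1/2})$ in every dimension. Let $E_t$ be the event that $\hat\pi_y\ge\pi_y/2$ for both labels. It fails with probability $e^{-\Omega(t)}$.

**Uniform convergence.** Put $S_y(a)=\min_{|\theta|\le2}\{a\theta+\mathbb E\chi_{w,\theta,y}\}$. Let $N(a)$ be the confusion vector in which a mass $a_y$ of class $y$ is mislabeled. Consider
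$$\max_{0\le a_y\le\pi_y}\big\{\Delta(N(a))+S_1(a_1)+S_{-1}(a_{-1})\big\}.\tag{12}$$
By (3), $\ell_t(w)/t$ is the same expression for the empirical distribution, with $ta_y$ restricted to integers.

A feasible $a$ for either problem is within $|\hat\pi-\pi|+1/t$, coordinatewise, of a feasible $a$ for the other. Each $S_y$ is 2-Lipschitz and within $U_t$ of its empirical version, and $\Delta$ is Lipschitz on the cone. It follows that (12) is $\mathcal R(w)$, which is therefore convex, and that on $E_t$,
$$\sup_w|\ell_t(w)/t-\mathcal R(w)|=O(U_t+1/t).\tag{13}$$

**One round.** Assume $E_t$ and fix $w$. Let $\bar y$ attain the maximum in (2), and let $D=\nabla\Delta(N(\bar y))$. Define
$$\phi(x,y)=\max_{y'\in\{-1,1\}}\{D_{y,y'}+(y'-y)w^\top x\}=D_{y,y}+\big(-2yw^\top x-(D_{y,y}-D_{y,-y})\big)_+.$$
Extend $\bar y$ by the maximizing label for $z_{t+1}$. Taylor's theorem gives
$$\ell_{t+1}(w)-\ell_t(w)\ge\phi(z_{t+1})-O(1/t).$$
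Euler's identity gives $\Delta(N(\bar y))=\sum_iD_{y_i,\bar y_i}$, and hence $\ell_t(w)\le t\,\hat{\mathbb E}\phi$. Also, $|(\hat{\mathbb E}-\mathbb E)\phi|=O(U_t)$. Combining these facts with (13), we find that on $E_t$, for all $w$,
$$\mathbb E[\ell_{t+1}(w)-\ell_t(w)\mid z_{1:t}]\ge\mathcal R(w)-O(U_t+1/t).$$

Off $E_t$ the penalty is $O(t)$ in absolute value. These events and the first round therefore contribute $O(1)$ in total expectation. Summing over rounds gives
$$\mathbb E\sum_b\mathcal R(w_b)\le\mathbb E\,\ell_T(w^*)+T\,\mathbb E\,\mathrm{Reg}+O(\sqrt T).$$
Apply (13) to $\ell_T(w^*)$ and Jensen's inequality to $\bar w$. ∎
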